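# From Thresholding to Arbitrary Estimators: Matching the Best Allocation in Aggregate Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of dividing $T$ samples among $K$ estimation tasks so as to minimize the total expected loss, or aggregate regret. For thresholding tasks, Tao, Blanco, Peng and Zhou showed that not knowing the difficulty of the tasks costs only constant factors. We prove the same for arbitrary sample spaces, metric losses and estimators, provided that each estimator's bias is dominated by its fluctuations. One anytime, parameter-free algorithm competes with the best allocation in hindsight, with no model of the risk curves and no logarithmic or dimensional factors. The benchmark uses a smoothed form of the risk, and we show that neither the smoothing nor the bias condition can be dropped. For Gaussian observations no smoothing is needed, and we also prove a lower bound for adaptive algorithms under every metric loss. The main tool is a distribution-free reverse hypercontractive inequality for subsampling.

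## 1 Introduction

In a fixed-budget bandit problem, a learner spends $T$ samples on $K$ arms and is judged on its final answers. The *Thresholding Bandit Problem* (TBP) asks whether the mean of each arm exceeds a threshold. Tao et al. [19] studied its *aggregate regret*, the expected number of wrong answers. Their algorithm LSA does not know the gaps $\Delta_i$ between the means and the threshold. Nevertheless, it attains the minimum of $\sum_i\exp(-x_i\Delta_i^2)$ over allocations $(x_i)$, up to constant factors in the regret and the budget.

Their motivation was crowdsourced binary labeling, but the allocation question is much broader. One task may ask for the most popular of many answers, another for a consensus ranking, and a third for a median or an entire distribution. Usually a reasonable estimator is already available for each task. What is unknown is how many samples it needs.

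The challenge is that a general estimator has no gap parameter. Its risk may decay polynomially or exponentially, or stay flat for a long time and then collapse. It may also be far too small to measure by repetition. For example, making a chance agreement among independent runs less likely than $\delta$ can take order $\ln(1/\delta)$ runs, even if one run is already correct with probability $1-\delta$.

**Related Work.** Locatelli et al. [11] studied the probability of making any mistake in TBP. Ouhamma et al. [16] extended the aggregate regret guarantee of [19] to weighted errors, and came within a factor 4 of the non-adaptive oracle's exponent. Adaptive allocation has also been studied for means [1, 3], for finite distributions [18], and for voting over language-model answers [6]. These analyses rest on a risk curve, or a bound on it, of known form. In particular, the general tracking method of [18] needs a known function of one unknown scalar per arm, together with confidence intervals for that scalar. Our result needs no such form, although the specialized results have much better constants.

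Assessing an estimator by subsampling is classical, with asymptotic guarantees [17]. The HulC [9] gives finite-sample confidence regions from about $\log(1/\delta)$ copies of a median-unbiased estimator. Hung and Fithian [8] verify a winner in Schur-concave exponential families with no multiplicity correction. Our smoothing operation is the one used to define smooth sensitivity in differential privacy [15], where stability under subsampling has also been exploited [20].

**Our Results and Contributions.** We introduce the Certified-Sample Algorithm (CSA), which takes one estimator per arm as input. Theorem 1 shows that, on every instance,

$$
\mathcal R^{\rm CSA}(T)\le O(1)\cdot\min_{x_1+\dots+x_K\le\Omega(T)}\ \sum_{i=1}^K r_i(x_i).
$$

Here $r_i(n)$ is the risk of the $i$-th estimator on $n$ samples against an adversary who may alter observations, but whose payoff is halved for each alteration.

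The only statistical assumption is that the estimators are *centered*. This holds for all unbiased estimators, all median-unbiased estimators, and all empirical risk minimizers under the 0–1 loss for identifying the best label. The constants do not depend on $K$, $T$, the dimension or the number of labels. The guarantee of [19] is the special case of thresholding a sample mean.

For Gaussian arms, the bound holds with the ordinary risk. We complement it with a lower bound (Theorem 15): under any metric loss, an adaptive algorithm that is told the class of each arm gains only constant factors over a fixed allocation. Hence CSA is instance-wise asymptotically optimal in the sense of [19] whenever its estimators are centered and near-optimal for a single task at a fixed sample size.

The main technical ingredient is the *Subsampling Bound* (Lemma 3). It implies that a centered estimator can certify its own smoothed risk, however small, using 19 times as much data.

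**Organization.** Section 2 gives the definitions and Section 3 the algorithm. Section 4 bounds its regret, and Section 5 gives applications. Deferred proofs and the lower bounds are in the appendix.

## 2 Problem Formulation and Notation

Arm $i\in[K]$ produces i.i.d. observations from an unknown distribution $P_i$ on a known space $\mathcal X_i$. It has an unknown true label $z_i$ in a space $\mathcal Z_i$, which carries a known bounded pseudometric $\rho_i$. After $T$ adaptively chosen pulls, an algorithm $\mathbb A$ outputs labels $\hat z_1,\dots,\hat z_K$. Its *aggregate regret* is

$$
\mathcal R^{\mathbb A}(T)=\mathbb E\sum_{i=1}^K\rho_i(\hat z_i,z_i)^2 .
$$

The square root of a metric is a metric. This definition therefore covers metric losses, including weighted 0–1 losses, as well as their squares. The bound on $\rho_i$ does not enter our theorems. All functions below are assumed measurable, and ties are broken by fixed rules.

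Let $\mathbb D=\{1,2,4,\dots\}$. For every arm $i$ and every $n\in\mathbb D$ we are given an estimator $f_{i,n}:\mathcal X_i^n\to\mathcal Z_i$. Estimators of different sizes need not be related. We omit $i$ when the arm is fixed.

Let $d_H$ denote Hamming distance. A nonnegative function $h$ on a product space is *smooth* if $h(x)\le2h(y)$ whenever $d_H(x,y)=1$. The least smooth function above a bounded $\varphi\ge0$ is its *envelope*

$$
\varphi^\sharp(x)=\sup_y\,2^{-d_H(x,y)}\varphi(y).
$$

Let $X,X'$ be independent samples of size $n$, and put $\ell_n(x)=\rho(f_n(x),z)^2$. The *risk* and the *smoothed risk* are

$$
e(n)=\mathbb E\,\ell_n(X),\qquad r(n)=\mathbb E\,\ell_n^\sharp(X).
$$

Under the 0–1 loss, $r(n)=\mathbb E\,2^{-J}$, where $J$ is the least number of observations that must be altered to make $f_n$ wrong.

Let $g_n$ be the envelope, on $\mathcal X^{2n}$, of the disagreement $(x,x')\mapsto\rho(f_n(x),f_n(x'))^2$. The learner knows this function. We call the estimator *$\kappa$-centered* if

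$$
\mathbb E\,\rho(f_n(X),z)\le\kappa\,\mathbb E\sqrt{g_n(X,X')}\qquad\text{for all }n\in\mathbb D. \tag{1}
$$

It suffices that the expected distance to the truth be at most $\kappa$ times the expected distance between two independent runs. Thus (1) relaxes Lehmann's notion of unbiasedness [10].

We also treat a *Gaussian model*. There $P_i=\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^{d_i}$ with known nonsingular $\Sigma_i$, and $f_n$ is any function of the average of $n$ observations. In this model $X$ and $X'$ denote such averages, and we set $\varphi^\sharp=\varphi$. In particular $r=e$.

Finally, for functions $b_i:\mathbb D\to[0,\infty)$, define

$$
\mathscr P(\{b_i\},T)=\min\Big\{\sum_i b_i(x_i):\ x_i\in\mathbb D,\ \sum_ix_i\le T\Big\}.
$$

For nonincreasing curves, the restriction to powers of two costs at most a factor 2 in the budget.

## 3 Our Algorithm

Suppose first that the risk curves were known. A natural rule would repeatedly double the sample size of the arm with the largest risk per sample. CSA follows this rule, with the risk replaced by an observable *certificate* $B$. Maximizing $B/n$ means minimizing $\ln(1/B)+\ln n$. For $B=\exp(-2\alpha n\hat\Delta^2)$ this is the rule of LSA, from which we take the form of the index. The new problem is to find $B$ for an arbitrary estimator.

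**Certificates.** Given a function $h$ of $N$ observations, draw an $N\times8$ array of independent observations. Let $Uh$ be the average of $h$ over the $8^N$ ways of choosing one entry from each row.

In the Gaussian model, the arguments of $h$ are averages of $n$ observations. We replace each argument by an average of $8n$ observations plus independent $\mathcal N(0,\frac{7}{8n}\Sigma)$ noise, and let $Uh$ be the expectation over this noise. In both models $\mathbb E\,Uh=\mathbb E\,h$.

The *median* of a list of labels is the member of the list at which the smallest closed ball containing a strict majority of the list is centered [14, 7].

> **Certify$(i,n)$**
> 1. Compute $B=Ug_{i,n}$ from $16n$ fresh samples.
> 2. Run $f_{i,n}$ on three further samples of size $n$, and let $\hat z$ be the median of the results.
> 3. Return $(\hat z,B)$.

**Epochs.** An epoch tries every sample size up to a limit, and repeats the smaller sizes more often.

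> **Epoch$(i,L)$**
> 1. For $l=0,\dots,L$, put $m=L-l+4$ and call Certify$(i,2^l)$ independently $4m-3$ times. Let $\hat z_l$ be the median of the labels and $B_l$ the $m$-th largest certificate.
> 2. Return the pair $(\hat z_l,B_l)$ with the smallest $B_l$. Denote it by $(\hat z_{i,L},B_{i,L})$.

This uses at most $19\cdot2^L\sum_{j\ge0}2^{-j}(4j+13)=646\cdot2^L$ samples. We pad it with discarded pulls to exactly that length.

> **Algorithm 1: Certified-Sample Algorithm (CSA)**
> 1. Run Epoch$(i,0)$ for every arm $i$.
> 2. Let $\xi_i=\min_L B_{i,L}/2^L$, where $L$ ranges over the completed epochs of arm $i$.
> 3. Run the next epoch of an arm with the largest $\xi_i$, and return to step 2.
> 4. When stopped, output for each arm the label $\hat z_{i,L}$ of the epoch that attains $\xi_i$.

The algorithm knows neither $T$ nor $\kappa$.

## 4 Regret Upper Bound for CSA

The goal of this section is the following theorem.

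**Theorem 1.** *In either model, suppose that every arm's estimator is $\kappa$-centered. Then for all $T\ge2584K$,*

$$
\mathcal R^{\rm CSA}(T)\le6\cdot10^6\,\kappa^2\cdot\mathscr P\big(\{r_i\},\,T/2584\big).
$$

**Remark 2.** We have not optimized the constants. Appendix B shows that, outside the Gaussian model, replacing $r_i$ by $e_i$ can force them to grow linearly in $K$. It also shows that no algorithm has such a guarantee if centering is dropped.

The proof has three steps. We describe them here and give the details in Appendix C.

The first step shows that a certificate is rarely misleading. Unbiasedness of $Uh$ is not enough, since an unbiased estimate of a tiny quantity may be zero almost always. We need to control its reciprocal.

**Lemma 3 (Subsampling Bound).** *For every distribution $P$ on $\mathcal X$, every $N$, and every smooth $h:\mathcal X^N\to(0,\infty)$,*

$$
\mathbb E\,\frac1{Uh}\le\frac1{(\mathbb E\sqrt h\,)^2}.
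$$

This is a reverse hypercontractive inequality in the spirit of [2, 12], and we use their strategy of tensorizing a one-variable bound. The noise operators of [12] draw fresh values from $P$, which the learner does not know. The operator $U$ only reuses data. Smoothness is what permits this: if $h$ indicates that some one of $N$ Bernoulli$(1/N)$ variables equals 1, then $Uh=0$ with constant probability.

**Lemma 4.** *Let $v=27\kappa^2$. The output of Certify$(i,n)$ satisfies*

$$
\Pr\big(\rho_i(\hat z,z_i)^2>uB\big)\le v/u\quad\text{for all }u>0,\qquad b_i(n):=\mathbb EB\le4r_i(n). \tag{2}
$$

The second step shows that an epoch is about as good as its best sample size. Let $Y_{i,L}=\rho_i(\hat z_{i,L},z_i)^2/B_{i,L}$, with $0/0=0$.

**Lemma 5.** *For every arm $i$ and epoch $L$:*

*(a) $\Pr(B_{i,L}>t)\le(11\,b_i(2^l)/t)^4$ for all $l\le L$ and $t>0$;*

*(b) $\mathbb EY_{i,L}^2\le(211v)^2$.*

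The third step bounds the level reached by the indices. Let $T'=T/646$ and $R=\mathscr P(\{b_i\},T'/4)$, and let $\Lambda=\max_i\xi_i$ at time $T$.

**Lemma 6.** $\mathbb E\Lambda^2\le(229R/T')^2$.

To obtain Theorem 1, we charge the loss of each output label to the samples of the epoch that produced it. The total number of samples is fixed, so no union bound over arms or epochs is needed.

After the first step, the proof uses only (2). This gives two extensions.

**Remark 7 (Several questions per arm).** Suppose a label is a finite tuple, $\rho^2=\sum_q\rho_q^2$, and each coordinate has its own $\kappa$-centered estimator. In Certify, use $g_n=\sum_qg_{n,q}$ and take the median in each coordinate. Jensen's inequality for the Euclidean norm gives

$$
(\mathbb E\sqrt{g_n})^2\ge\sum_q(\mathbb E\sqrt{g_{n,q}})^2 .
$$

The proof of Lemma 4 then applies with $r=\sum_qr_q$, and so does Theorem 1. This covers the Hamming and Kendall tau losses. If only some tuples are valid labels, rounding to a nearest valid one multiplies the loss by at most 4.

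**Remark 8 (Computation).** Suppose $\rho\le D$. We may replace $B$ by $\tilde B=(D^2+G_1+\dots+G_s)/(s+1)$, where the $G_j$ are values of $g_n$ at independent random selections from the array, or at independent noise draws. Let $G_0$ be one more such value. Given the data, exchangeability yields

$$
B\cdot\mathbb E[1/\tilde B]=\mathbb E[G_0/\tilde B]\le1 .
$$

Also $\mathbb E\tilde B\le\mathbb EB+D^2/s$. Hence Theorem 1 holds with $r_i+D^2/s$ in place of $r_i$. In the Gaussian model, evaluating $g_n$ takes two calls to the estimator. In general it requires computing an envelope, which may be expensive.

## 5 Applications

We first check that the usual estimators are centered.

**Proposition 9.** *Condition (1) holds in each of the following cases.*

*(a) $f_n$ is unbiased in a separable Banach space and $\rho$ is the norm distance, with $\kappa=1$.*

*(b) $f_n$ is real valued, $z$ is a median of $f_n(X)$, and the loss is absolute or squared error, with $\kappa=2$.*

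*(c) The loss is 0–1 and no wrong label has probability above $1-\gamma$, with $\kappa=1/\gamma$.*

*(d) In the general model, the loss is 0–1, $\mathcal Z$ is finite, and $s:\mathcal Z\times\mathcal X\to[0,1]$ is any score. The label $z$ uniquely maximizes the expected score, and $f_n$ maximizes the empirical score. Here $\kappa=19$.*

*Proof.* Write $f=f_n(X)$ and $f'=f_n(X')$, and recall that $\sqrt{g_n}\ge\rho(f,f')$. Part (a) is Jensen's inequality conditionally on $f$. For (b), given $f$, the point $z$ lies between $f$ and $f'$ with probability at least $1/2$. For (c), given a wrong $f$, we have $f'\ne f$ with probability at least $\gamma$.

For (d), fix a wrong label $a$ and let $\delta(x)=s(a,x)-s(z,x)$. Its mean is negative, so $u=-\inf\delta>0$. Apply Feige's inequality (Proposition 12) to the variables $1+\delta(X'_j)/u$. It gives $\sum_j\delta(X'_j)<u$ with probability at least $1/13$.

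On this event, either the sum is negative or one of its terms is nonnegative. In the second case, replacing that observation by one with $\delta$ close enough to $-u$ makes the sum negative. So $X'$ is within Hamming distance 1 of a sample on which $f_n\ne a$. Summing over $a$ gives $\mathbb E\sqrt{g_n}\ge\Pr(f\ne z)/(13\sqrt2)$. ∎

Different arms may use different items from the following list.

**Empirical risk minimization.** Case (d) includes plurality labels, Kemeny rankings, shortest paths and the best classifier in a finite class. Let $\Delta$ be the margin in expected score of $z$ over its best competitor, and let $\hat\Delta_n$ be the corresponding empirical margin. One alteration changes $\hat\Delta_n$ by at most $2/n$, so

$$
r(n)\le\Pr(\hat\Delta_n<\Delta/2)+2^{-n\Delta/4}. \tag{3}
$$

The first term is the actual probability under $P_i$. CSA thus adapts to all correlations among competing labels, and pays nothing for their number.

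**Thresholding.** Take $s(1,x)=x$ and $s(0,x)=\theta$ on $[0,1]$. For an arm of variance $\sigma^2$, Bernstein's inequality and (3) give

$$
r(n)\le2\exp\Big(-\frac{n\Delta^2}{8(\sigma^2+\Delta)}\Big)\le2\exp(-n\Delta^2/10).
$$

This recovers the upper bound of [19] up to constants, in a variance-adaptive form.

**Means and medians.** Consider the sample mean of observations in a set of diameter $D$ in any separable Banach space. Altering $k$ observations moves it by at most $kD/n$, and $k^22^{-k}\le9/8$. Hence

$$
r(n)\le2e(n)+3D^2/n^2 .
$$

This covers Neyman allocation, and learning discrete distributions in squared total variation or Kolmogorov distance. Case (b) covers the median of an odd number of observations in $[0,1]$, with no density assumption.

**Instance-wise optimality for Gaussian arms.** Let $\Theta_i$ be a finite set of possible means for arm $i$, each with its own true label. Following [19], let $\mathrm{OPT}(T)$ be the least worst-case aggregate regret over $\Theta_1\times\dots\times\Theta_K$, among adaptive algorithms that know these sets and $T$. Let $M_i(n)$ be the minimax risk over $\Theta_i$ with $n$ samples.

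**Corollary 10.** *Suppose that for some $A\in\mathbb D$, and at every mean in $\Theta_i$, the $i$-th estimator is $\kappa$-centered and satisfies $e_i(An)\le A\,M_i(n)$ for all $n\in\mathbb D$. Then there is a universal constant $C$ such that, on every instance in the product class and for all $T\ge K$,*

$$
\mathcal R^{\rm CSA}(CAT)\le C\kappa^2A\cdot\mathrm{OPT}(T).
$$

*Proof.* By the hypothesis and Theorem 15,

$$
\mathscr P(\{e_i\},192AT)\le A\,\mathscr P(\{M_i\},192T)\le972A\cdot\mathrm{OPT}(T).
$$

Now apply Theorem 1. ∎

For example, let $\Sigma_i=I$, and let $\Theta_i$ consist of all permutations of a vector with distinct entries. The label is an ordered partition of the coordinates into tiers of prescribed sizes, under the 0–1 loss. This includes the best option, the top-$k$ set and the full ranking. We also allow the ranking under the Kendall tau loss.

Sorting the empirical means $y$ is minimax for all of these problems, by a classical argument [4]. Under the uniform prior, the posterior is proportional to $\exp(n\langle\mu,y\rangle)$. Swapping two entries of $\mu$ whose order disagrees with $y$ increases it. So sorting gives the most probable partition, and also the most probable order of every pair. It is thus a Bayes rule with constant risk.

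Each wrong partition, and each wrong order of a pair, has probability at most $1/2$. Corollary 10 therefore applies with $A=1$ and $\kappa=2$, using Remark 7 for Kendall tau. Without knowing any gaps, CSA matches, up to constants, every adaptive algorithm that knows them all.

## 6 Conclusion

The constant-factor adaptivity found by Tao et al. does not depend on thresholds or on exponential risk curves. It holds for every centered estimator, because such an estimator can certify its smoothed risk at a constant cost in data. For Gaussian arms, the best fixed allocation is also within constants of the best adaptive algorithm that knows the classes. We have not proved a comparable lower bound on arbitrary sample spaces. Practical constants and efficient envelopes for specific estimators also remain open.

# Appendix

## A Probability Tools

For $h\ge0$ and $p\ne0$, write $\|h\|_p=(\mathbb Eh^p)^{1/p}$.

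**Proposition 11 ([13, 2]).** *Let $G,G'$ be independent standard Gaussian vectors. For $h\ge0$ and $0<\eta<1$, put $H=\mathbb E[h(\eta G+\sqrt{1-\eta^2}\,G')\mid G]$.*

*(a) If $1<p\le q$ and $\eta^2\le(p-1)/(q-1)$, then $\|H\|_q\le\|h(G)\|_p$.*

*(b) If $q<0<p<1$ and $\eta^2\le(1-p)/(1-q)$, then $\|H\|_q\ge\|h(G)\|_p$.*

Suppose we add $\mathcal N(0,(1-1/m)\Sigma/n)$ noise to an average of $mn$ Gaussian observations and integrate over the noise. After standardization, this is the operator above with $\eta^2=1/m$.

**Proposition 12 ([5]).** *If $S$ is a sum of independent nonnegative random variables, each of mean at most 1, then $\Pr(S<\mathbb ES+1)\ge1/13$.*

**Proposition 13 ([14, 7]).** *If a strict majority of a list lies within distance $t$ of $z$, then its median lies within $3t$ of $z$.*

*Proof.* The ball of radius $2t$ about any member of this majority contains all of it. So the ball defining the median has radius at most $2t$. That ball contains a member of the majority, because two strict majorities intersect. ∎

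## B Hard Instances Without Smoothing or Centering

**Proposition 14.** *Let $C$ be a positive integer. The following hold even for algorithms that know $T$.*

*(a) Consider Bernoulli TBP with threshold $1/2$, majority estimators and $K\in\mathbb D$. If $\mathcal R(T)\le C\,\mathscr P(\{e_i\},T/C)$ on all instances at $T=2CK$, then $C\ge K/32$.*

*(b) There are a problem, uncentered estimators and a budget $T$ for which no algorithm satisfies $\mathcal R(T)\le C\,\mathscr P(\{r_i\},T/C)$ on all instances.*

*Proof.* Both parts use one observation. Suppose that every arm of an instance $I_0$ is deterministic, and that the algorithm never errs on $I_0$. Some arm $j$ is pulled $N_j$ times with $\mathbb E_{I_0}N_j\le T/K$. Replace it by an arm with the opposite label that returns the old value with probability $q$. By a change of measure and Jensen's inequality, the regret on the new instance is at least

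$$
\mathbb E_{I_0}q^{N_j}\ge q^{T/K}.
$$

(a) Let all means in $I_0$ be 1, so the benchmark is zero. Give the new arm mean $1/4$. Allocating $K$ samples to it and one to each other arm has risk at most $e^{-K/8}$. Hence $4^{-2C}\le Ce^{-K/8}$, which forces $C\ge K/32$.

(b) Let the arms be Bernoulli, with mean 0 (label 0) or mean $1/K$ (label 1). For $n<K$, let $f_n=0$. Otherwise let $f_n=1$ exactly when at least $n/(2K)$ ones are seen. An arm of mean 0 has $r(1)=0$. By Chernoff's bound, an arm of mean $1/K$ has

$$
r(tK)\le e^{-t/32}+2^{-t/4}\le2e^{-t/32}.
$$

Take $T=2CtK$ and let all means in $I_0$ be 0. The claimed guarantee would give $(1-1/K)^{2Ct}\le2Ce^{-t/32}$. This fails if we first choose $t\in\mathbb D$ large and then choose $K\in\mathbb D$ large. ∎

## C Missing Proofs in Section 4

We imagine that independent data for all epochs of all arms are generated in advance. The *weight* of epoch $L$ is $2^L$. The epochs completed by time $T$ have total weight at most $T'$. Since $K\le T'/4$, they include the initial epoch of every arm.

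### C.1 Proof of Theorem 1

Let $J_{i,L}$ indicate that epoch $L$ of arm $i$ is completed by time $T$. If the output for arm $i$ comes from epoch $L$, its loss is $Y_{i,L}2^L\xi_i\le Y_{i,L}2^L\Lambda$. Therefore, almost surely,

$$
\sum_i\rho_i(\hat z_i,z_i)^2\le\Lambda S,\qquad\text{where }S=\sum_{i,L}J_{i,L}2^LY_{i,L}.
$$

Whether and when an epoch starts is determined by the data of other epochs, and its length is fixed. So $J_{i,L}$ is independent of $Y_{i,L}$. By Cauchy–Schwarz and Lemma 5(b),

$$
\mathbb ES^2\le T'\sum_{i,L}2^L\,\mathbb EJ_{i,L}\,\mathbb EY_{i,L}^2\le(211vT')^2 .
$$

Applying Cauchy–Schwarz again, with Lemma 6, gives

$$
\mathcal R^{\rm CSA}(T)\le229\cdot211\cdot vR\le5\cdot10^4\,vR .
$$

Finally, $v=27\kappa^2$ and $R\le4\,\mathscr P(\{r_i\},T/2584)$. ∎

### C.2 Proof of Lemma 3

First let $N=1$. By scaling we may assume $1\le h\le2$. Let $\mu=\mathbb Eh$ and $s=\operatorname{Var}h$. The variable $H=Uh$ is an average of eight independent copies of $h$, and

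$$
\frac1H=\frac1\mu-\frac{H-\mu}{\mu^2}+\frac{(H-\mu)^2}{\mu^2H}.
$$

Since $H\ge1$, this gives $\mathbb E[1/H]\le\frac1\mu\big(1+\frac{s}{8\mu}\big)$.

On $[1,2]$ we have $|a-b|\le2\sqrt2\,|\sqrt a-\sqrt b|$. Hence $s\le8\operatorname{Var}\sqrt h$, and

$$
(\mathbb E\sqrt h)^2=\mu-\operatorname{Var}\sqrt h\le\mu\Big(1-\frac s{8\mu}\Big).
$$

The product of the two upper bounds is at most 1, which proves the case $N=1$.

Now let $N>1$, and let $A$ denote the first $N-1$ rows of the array. For $t\in\mathcal X$, let $F(A,t)$ be the average of $h(\cdot,t)$ over the selections from $A$. For fixed $A$, this is a smooth function of $t$, and $Uh$ is its average over the last row. By the case $N=1$,

$$
\mathbb E\Big[\frac1{Uh}\,\Big|\,A\Big]\le\Big(\int\sqrt{F(A,t)}\,dP(t)\Big)^{-2}.
$$

Put $w(t)=\mathbb E\sqrt{h(X_1,\dots,X_{N-1},t)}$ and $\bar w=\int w\,dP=\mathbb E\sqrt h$. Let $Q$ be the probability measure $w\,dP/\bar w$. By convexity of $u\mapsto u^{-2}$,

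$$
\Big(\int\sqrt F\,dP\Big)^{-2}=\bar w^{-2}\Big(\int\frac{\sqrt F}{w}\,dQ\Big)^{-2}\le\bar w^{-2}\int\frac{w(t)^2}{F(A,t)}\,dQ(t).
$$

The induction hypothesis gives $\mathbb E[1/F(A,t)]\le w(t)^{-2}$ for every $t$. Taking the expectation over $A$ completes the proof. ∎

### C.3 Proof of Lemma 4

The triangle inequality gives $g_n(x,x')\le2\ell_n^\sharp(x)+2\ell_n^\sharp(x')$. Hence $\mathbb EB=\mathbb Eg_n\le4r(n)$.

Let $D_1,D_2,D_3$ be the distances of the three runs from $z$. By Proposition 13, $\rho(\hat z,z)$ is at most three times the middle one. The square of the middle one is at most $D_1D_2+D_1D_3+D_2D_3$. By independence and (1),

$$
\mathbb E\rho(\hat z,z)^2\le27(\mathbb ED_1)^2\le v\,(\mathbb E\sqrt{g_n})^2 .
$$

If $\mathbb E\sqrt{g_n}=0$, the loss vanishes almost surely and we are done. Otherwise,

$$
\mathbb E[1/B]\le(\mathbb E\sqrt{g_n})^{-2}.
$$

In the general model this is Lemma 3, since a nonzero smooth function is positive everywhere. In the Gaussian model it is Proposition 11(b) with $p=1/2$, $q=-1$ and $\eta^2=1/8$.

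As $\hat z$ and $B$ are independent, $\mathbb E[\rho(\hat z,z)^2/B]\le v$. Markov's inequality gives (2). ∎

### C.4 Proof of Lemma 5

Consider $4m-3$ independent events, each of probability at most $p$. The probability that at least $m$ of them occur is at most

$$
\binom{4m-3}{m}p^m\le(11p)^m. \tag{4}
$$

(a) Fix $l\le L$ and let $m=L-l+4$. If $B_{i,L}>t$, then at least $m$ certificates of size $2^l$ exceed $t$. By Markov's inequality and (4), this has probability at most $\min\{1,(11b_i(2^l)/t)^m\}$. The claim follows because $m\ge4$.

(b) Fix $u>0$, and call a run of Certify *bad* if its loss exceeds $u$ times its certificate. Suppose fewer than $m$ runs of size $2^l$ are bad. Fewer than $m$ of these runs have a certificate above $B_l$. So at least $2m-1$ of the $4m-3$ runs have loss at most $uB_l$. By Proposition 13, the loss of $\hat z_l$ is then at most $9uB_l$.

Take $u=11vs$ with $s\ge2$. By (2), (4) and a sum over $l$,

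$$
\Pr(Y_{i,L}>99vs)\le\sum_{m\ge4}s^{-m}\le2s^{-4}.
$$

Therefore

$$
\mathbb EY_{i,L}^2\le(99v)^2\Big(4+\int_2^\infty4s^{-3}\,ds\Big)\le(211v)^2 .\qquad∎
$$

### C.5 Proof of Lemma 6

Let $(x_i)$ attain the minimum defining $R$, so that $\sum_ix_i\le T'/4$. Fix $c>0$ and put

$$
\tau_i=\min\{2^L:B_{i,L}\le c\,2^L\},\qquad V_i=\tau_i\,\mathbb I\{\tau_i>x_i\},\qquad y_i=11\,b_i(x_i)/c .
$$

Consider the completed epochs together with the first epoch not completed by time $T$. Their total weight exceeds $T'$.

Suppose $\Lambda>c$. Indices never increase, so each of these epochs, apart from the initial ones, went to an arm whose index then exceeded $c$. Arm $i$ has index at most $c$ once its epoch of weight $\tau_i$ is complete. Its share of the total weight is therefore less than $2\tau_i$. Thus $\sum_i\tau_i>T'/2$, and so $\sum_iV_i>T'/4$.

For $2^L\ge x_i$, Lemma 5(a) gives $\Pr(\tau_i>2^L)\le(y_i/2^L)^4$. In particular $\tau_i$ is almost surely finite, and

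$$
\mathbb EV_i^3\le\sum_{L\ge0}8^{L+1}\min\{1,(y_i/2^L)^4\}\le8\Big(\frac87+2\Big)y_i^3\le27y_i^3 .
$$

By Minkowski's inequality, $\|\sum_iV_i\|_3\le33R/c$. Markov's inequality now gives $\Pr(\Lambda>c)\le(a/c)^3$ with $a=132R/T'$. If $a=0$, then $\Lambda=0$ almost surely. Otherwise,

$$
\mathbb E\Lambda^2\le a^2+\int_a^\infty2c\,(a/c)^3\,dc=3a^2\le(229R/T')^2 .\qquad∎
$$

## D The Lower Bound

We work in the Gaussian model, with $\Theta_i$, $M_i$ and $\mathrm{OPT}$ as in Section 5.

**Theorem 15.** *For all finite classes $\Theta_i$, all bounded pseudometrics $\rho_i$ and all $T\ge K$,*

$$
\mathrm{OPT}(T)\ge\frac1{972}\,\mathscr P(\{M_i\},192T).
$$

The proof uses the following lemma, which says that the option to abstain is worth only constant factors. We write $z_\mu$ for the true label at the mean $\mu$.

**Lemma 16.** *Let $\varepsilon>0$. Suppose a randomized procedure reads $n$ samples and either answers or abstains. Suppose that, at every $\mu\in\Theta$, it abstains with probability at most $1/2$ and has expected loss at most $\varepsilon$, where abstention costs nothing. Then $M(16n)\le324\varepsilon$.*

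*Proof.* By sufficiency, the law of the procedure's output given the sample average $y$ does not depend on $\mu$. For $\nu\in\Theta$, let $\varphi_\nu(y)$ be the conditional probability that the procedure answers within distance $2\sqrt\varepsilon$ of $z_\nu$.

Let $W$ be an average of $16n$ observations. Write $\tilde Uh$ for the expectation of $h(W+\zeta)$ over $\zeta\sim\mathcal N(0,\frac{15}{16n}\Sigma)$. Our estimator chooses $\hat\mu\in\Theta$ to maximize $\tilde U\varphi_{\hat\mu}$, and outputs $z_{\hat\mu}$.

Fix the true mean $\mu$. Norms of functions of $y$ are taken under $\mathcal N(\mu,\Sigma/n)$. Markov's inequality gives $\mathbb E\varphi_\mu\ge1/4$. Since $\varphi_\mu\le1$, it follows that $\|\varphi_\mu\|_{1/2}\ge1/16$.

Let $\psi(y)$ be the conditional expected distance from the procedure's answer to $z_\mu$, with abstention counted as zero. Then $\|\psi\|_2\le\sqrt\varepsilon$. For every $\nu$, the triangle inequality gives $(\rho(z_\nu,z_\mu)-2\sqrt\varepsilon)\,\varphi_\nu\le\psi$. By the choice of $\hat\mu$,

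$$
\rho(z_{\hat\mu},z_\mu)\le2\sqrt\varepsilon+\frac{\tilde U\psi}{\tilde U\varphi_\mu}.
$$

Apply Cauchy–Schwarz and both parts of Proposition 11, with $\eta^2=1/16$:

$$
\Big\|\frac{\tilde U\psi}{\tilde U\varphi_\mu}\Big\|_2\le\frac{\|\tilde U\psi\|_4}{\|\tilde U\varphi_\mu\|_{-4}}\le\frac{\|\psi\|_2}{\|\varphi_\mu\|_{1/2}}\le16\sqrt\varepsilon .
$$

The risk is therefore at most $18^2\varepsilon$. ∎

*Proof of Theorem 15.* Fix $R_0>\mathrm{OPT}(T)$ and an algorithm $\mathbb A$ with worst-case regret at most $R_0$. For arm $i$, consider all randomized single-arm procedures that stop after $\tau\le T$ samples and then answer. Give such a procedure, at $\mu\in\Theta_i$, the cost

$$
\frac{\mathbb E_\mu[\text{loss}]}{R_0}+\frac{\mathbb E_\mu\tau}{T}.
$$

Let $w_i$ be the infimum of the worst-case cost. The cost vectors form a bounded convex subset of $\mathbb R^{\Theta_i}$. By the minimax theorem, there is a prior $\pi_i$ under which every procedure has average cost at least $w_i$.

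Draw the instance from $\pi_1\otimes\dots\otimes\pi_K$. With the other arms simulated, $\mathbb A$ is a single-arm procedure for arm $i$. Its average costs sum to at most 2 over the arms, so $\sum_iw_i\le2$.

Put $u_i=w_i+1/K$, so that $\sum_iu_i\le3$. For each arm choose a procedure with worst-case cost at most $u_i$. Let $n_i\in\mathbb D$ satisfy $2u_iT\le n_i\le4u_iT$, and make the procedure abstain if it asks for more than $n_i$ samples. At every $\mu\in\Theta_i$, it then abstains with probability at most $1/2$ and has expected loss at most $u_iR_0$.

By Lemma 16, $M_i(16n_i)\le324u_iR_0$. The allocation $x_i=16n_i$ uses at most $192T$ samples and satisfies $\sum_iM_i(x_i)\le972R_0$. Letting $R_0$ decrease to $\mathrm{OPT}(T)$ proves the theorem. ∎
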